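# UNIMODALITY IN RANK WEIGHTED KERNEL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaukis (2016) gives the $i$th order statistic a bandwidth proportional to $\sqrt i$, partly to suppress false bumps in a kernel density estimate. This work asks whether rank weighting can itself create modes that survive in arbitrarily large samples. The kernel is Gaussian, the $i$th bandwidth is $b\,w(i/(n+1))$ for a smooth positive score $w$, and $b$ is held fixed as $n$ grows. If $w^2$ is a concave polynomial of degree at most two, the limiting estimate is shown to be unimodal for every unimodal density and every $b$. This nonlinear extension of the Gaussian case of Ibragimov's theorem covers the square root. Among scores with $\sup w/\inf w=\infty$, every other score turns suitable unimodal densities into curves with arbitrarily many modes. In particular, bandwidths proportional to $i^\lambda$ preserve unimodality only for $\lambda=0$ and $\lambda=1/2$. The guarantee stops at one mode: every nonconstant score produces arbitrarily many modes from densities having at most two.

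## CHAPTER I

## LITERATURE REVIEW

### 1.1 Modes of Kernel Density Estimates

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and quantile function $Q$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\phi_s(y)=\phi(y/s)/s$. With its bandwidth $b$ held fixed, the standard Gaussian kernel estimator converges to $\phi_b*f$.

Two classical results say that this smoothing invents no structure. Ibragimov (1956) proved that convolution with a density preserves unimodality exactly when that density is log-concave. For the Gaussian kernel, the variation diminishing property (Schoenberg 1950; Karlin 1968) gives more: $\phi_b*f$ has no more modes than $f$.

These facts underlie the test of Silverman (1981) and the scale space method of Chaudhuri and Marron (1999), where inference is made about the smoothed curve at each fixed bandwidth. Hall, Minnotte, and Zhang (2004) describe what is lost with other kernels. Geshkovski, Rigollet, and Sun (2024) count the modes caused by sampling noise. All of this work uses one bandwidth for the whole sample.

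### 1.2 Variable and Rank Weighted Bandwidths

Separate bandwidths for the observations go back to Breiman, Meisel, and Purcell (1977) and Abramson (1982). They have been studied mainly through bias and squared error (Hall 1990; Terrell and Scott 1992). Kaukis (2016) dispensed with a pilot estimate by giving $X_{(i)}$ the bandwidth $h\sqrt i$. His motivation was to smooth away bumps in a long right tail without flattening the peak. He also proposed examining other functions of the rank, especially other powers.

The closest result on the shape of such mixtures appears to be that of Yu (2011). If $T>0$ has a unimodal density and $Z$ is an independent standard normal variable, then $\mu+\beta T+\sigma\sqrt T Z$ is unimodal. Taking $T$ uniform settles the question below for square root weights and a *uniform* $f$. Yu's proof uses total positivity and depends on the mean being linear in $T$. For any other $f$ the mean is nonlinear, and Theorem 4.2.2 shows that the smoothing is not variation diminishing. A different argument is therefore needed.

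## CHAPTER II

## RANK WEIGHTED SMOOTHING

A *score* is an infinitely differentiable function $w:(0,1)\to(0,\infty)$, and $V=w^2$. The estimator under study is

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\phi_{b\,w(i/(n+1))}\big(x-X_{(i)}\big).$$

The Gaussian version of Kaukis's estimator has $w(u)=\sqrt u$ and $b=h\sqrt{n+1}$.

The question is which scores keep a unimodal density unimodal. Chapter III proves that this holds when $V$ is a concave polynomial of degree at most two. Chapter IV gives the converse results, which are collected in Corollary 4.3.1.

A function is *unimodal* if it is nondecreasing and then nonincreasing. It has *at most two modes* if it is unimodal on each of two complementary half-lines. A function $g$ has *at least $k$ modes* if there are points $x_0<\dots<x_{2k}$ with

$$g(x_{2j-1})>\max\{g(x_{2j-2}),\,g(x_{2j})\},\qquad j=1,\dots,k.$$

Every density considered is positive on an interval $(A,B)$, possibly unbounded, and zero outside its closure.

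### 2.1 The Limit Curve

The counterpart of $\phi_b*f$ is the *limit curve*

$$g(x)=\int_0^1\phi_{b\,w(u)}\big(x-Q(u)\big)\,du. \tag{II.1}$$

**Lemma 2.1.1.** *With probability one, $\hat f_n(x)\to g(x)$ for all $x\in(A,B)$.*

*Proof.* The estimator is the integral (II.1) with $Q(u)$ replaced by $X_{(\lceil nu\rceil)}$ and $w(u)$ by $w(\lceil nu\rceil/(n+1))$. By the Glivenko–Cantelli theorem, the integrands almost surely converge for every $u$.

Choose $\varepsilon$ with $Q(\varepsilon)<x<Q(1-\varepsilon)$. On $[\varepsilon,1-\varepsilon]$ the bandwidths are bounded below. Elsewhere the order statistics eventually stay away from $x$, and $\phi_s(y)\le1/|y|$ for every $s$. Bounded convergence applies. □

Thus, if $g$ has at least $k$ modes in $(A,B)$, so does $\hat f_n$ for all large $n$, almost surely. The score is said to *preserve unimodality* if $g$ is unimodal for every unimodal $f$ and every $b>0$.

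Two symmetries will be used. Replacing $X$ by $-X$ and $w(u)$ by $w(1-u)$ reflects $g$. Multiplying $X$ and $b$ by the same positive constant rescales $g$, so a counterexample for one $b$ gives one for every $b$.

### 2.2 Comparison with Straight Lines

Write $p_t=\phi_{\sqrt t}$, with primes denoting derivatives in the space variable. For a function $q$ on a subinterval of $(0,\infty)$, put $z=q(t)/\sqrt t$ and

$$I(q)=-\int p_t'(q(t))\,dt=\int z\phi(z)\frac{dt}{t},\qquad J(q)=\int p_t''(q(t))\,dt=\int (z^2-1)\phi(z)\frac{dt}{t^{3/2}}.$$

Let $\ell(t)=mt-\rho$ on $(0,\infty)$, with $m,\rho>0$. The formula for the mean of an inverse Gaussian distribution gives $\int_0^\infty p_t(\ell(t))\,dt=1/m$, an identity also used by Yu (2011). Differentiating in $\rho$ yields

$$I(\ell)=J(\ell)=0. \tag{II.2}$$

The method is to compare $q$ with a line that crosses it exactly where the integrand is stationary. This is in the spirit of the crossing arguments for moment problems (Karlin and Studden 1966). The *completed graph* of $q$ is its graph together with an upward vertical half-line at its right end and, if its domain starts at a positive time, a downward one at its left end. Outside its domain $q$ is read as $\mp\infty$, so that the integrands vanish there.

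The simplest instance of the method concerns the most extreme kind of right skewness.

**Theorem 2.2.1.** *Let $w(u)=\sqrt u$ and let $f$ be nonincreasing on $(A,\infty)$. For every $b$, the curve $g$ is unimodal with its mode exactly at $A$.*

*Proof.* The curve is continuous, increases to the left of $A$, and decreases to the right of $B$. For $x\in(A,B)$, put $q(t)=Q(t/b^2)-x$ on $(0,b^2)$, so that $g'(x)=I(q)/b^2$. This function is convex and increasing, and $q(0+)<0$.

Choose points of the completed graph with $z=-1$ and $z=1$, at times $t_1<t_2$, and let $\ell$ be the line through them. By convexity,

- $\ell\le q<-\sqrt t$ before $t_1$;
- $-\sqrt t<q\le\ell<\sqrt t$ between $t_1$ and $t_2$;
- $q\ge\ell>\sqrt t$ after $t_2$.

The function $-p_t'$ increases on $[-\sqrt t,\sqrt t]$ and decreases on either side. Hence $-p_t'(q)\le-p_t'(\ell)$ throughout, strictly for $t>b^2$. By (II.2), $I(q)<0$. □

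## CHAPTER III

## RANK WEIGHTS THAT PRESERVE UNIMODALITY

The aim is to show that every critical point of the smoothed curve is a maximum. This will follow from an inequality $J(q)<\nu I(q)$, valid for a suitable $\nu$. Dots denote derivatives in $t$.

### 3.1 Admissible and Critical Curves

A continuous function $q$ on $[t_-,t_+]\subset(0,\infty)$ is *admissible* if:

1. for some $t_0\in[t_-,t_+]$, it is strictly concave on $[t_-,t_0]$ and strictly convex on $[t_0,t_+]$;
2. it vanishes at some $t^\circ\in(t_-,t_+)$, with $q(t)/t$ strictly increasing on $[t_-,t^\circ]$ and $q$ strictly increasing on $[t^\circ,t_+]$.

**Lemma 3.1.1.** *Let $q$ be admissible, let $\ell$ be affine, and put $d=q-\ell$. Suppose that $s_1<s_2<s_3$ in $[t_-,t_+]$ satisfy $d(s_1)\ge0=d(s_2)\ge d(s_3)$. Then $d\ge0$ on $[s_1,s_2]$ and $d\le0$ on $[s_2,s_3]$. If $d(s_1)=0$, then $d\le0$ before $s_1$. If $d(s_3)=0$, then $d\ge0$ after $s_3$.*

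*Proof.* By symmetry assume $s_2\le t_0$. Strict concavity gives the assertions to the left of $s_2$, and gives $d<0$ on $(s_2,t_0]$. If $s_3\le t_0$, nothing remains to prove. Otherwise $d(t_0)\le0$, and convexity gives the rest. □

For a real number $\nu$, define

$$\Lambda(t,y)=p_t''(y)+\nu p_t'(y)=-t^{-2}p_t(y)D(t,y),\qquad D(t,y)=t+\nu ty-y^2.$$

Then $J(q)-\nu I(q)=\int\Lambda(t,q(t))\,dt$, and

$$\partial_y\Lambda=-t^{-3}p_t(y)N(t,y),\qquad N(t,y)=y^3-\nu ty^2-3ty+\nu t^2.$$

With $z=y/\sqrt t$, the equation $N=0$ reads

$$\nu=\frac{y(y^2-3t)}{t(y^2-t)}=\frac1{\sqrt t}\Big(z-\frac1{z-1}-\frac1{z+1}\Big). \tag{III.1}$$

The last bracket increases from $-\infty$ to $\infty$ on each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$. It vanishes at $0$ and $\pm\sqrt3$. There are therefore three *critical curves*

$$c_1(t)<-\sqrt t<c_2(t)<\sqrt t<c_3(t),\qquad c_j(0+)=0.$$

As a function of $y$, $\Lambda$ is positive and increasing below $c_1$, decreasing on $[c_1,c_2]$, increasing on $[c_2,c_3]$, and positive and decreasing above $c_3$. In particular, on any subinterval of $[c_1,c_3]$ it is largest at an endpoint.

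The middle curve has the sign of $\nu$. Writing $|c_2|=a\sqrt t$ with $0\le a<1$, equation (III.1) gives

$$|\nu|\sqrt t=\frac{a(3-a^2)}{1-a^2},\qquad \frac{|c_2|}{t}=|\nu|\,\frac{1-a^2}{3-a^2}\le\frac{|\nu|}3. \tag{III.2}$$

For $\nu\ne0$, both $a$ and $|c_2|$ increase with $t$, while $|c_2|/t$ decreases. Consequently $|\dot c_2|\le|\nu|/3$.

The scaling $(t,y,\nu)\mapsto(c^2t,cy,\nu/c)$ multiplies $\Lambda$ by a positive constant. Any given time may therefore be normalized to $1$.

### 3.2 Three Collinear Points

The Poincaré–Miranda theorem will be used (see Kulpa 1997). It states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is negative on one face perpendicular to the $j$th axis and positive on the opposite face.

**Lemma 3.2.1.** *If $q$ is admissible, there are a real $\nu$ and points $P_j=(t_j,y_j)$ of its completed graph such that $y_j=c_j(t_j)$ for $j=1,2,3$, $t_1<t_2<t_3$, and all three points lie on a line $\ell(t)=mt-\rho$ with $m,\rho>0$.*

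*Proof.* Along the completed graph, $z$ runs continuously from $-\infty$ to $\infty$ and changes sign once. Consider three arcs:

- $\Gamma_1$, before the first point with $z=-1$;
- $\Gamma_2$, between the last point with $z=-1$ and the first with $z=1$;
- $\Gamma_3$, after the last point with $z=1$.

Let $\nu(P)$ denote the right side of (III.1). On each arc it is continuous and runs from $-\infty$ to $\infty$. For $P_j\in\Gamma_j$, put

$$\Omega=(t_2-t_1)(y_3-y_2)-(t_3-t_2)(y_2-y_1).$$

Suppose that $\nu(P_j)=L>0$ for all $j$. Then $y_1$ and $y_2$ are bounded independently of $L$, and $y_3\ge Lt_-$. Also $t_2-t_1\ge t^\circ-\sup_{\Gamma_1}t>0$. Hence $\Omega>0$ if $L$ is large. In the same way, $\Omega<0$ when all $\nu(P_j)=-L$ and $L$ is large.

Fix such an $L$. Choose compact subarcs of the $\Gamma_j$ on which $\nu(P)$ starts below $-L$ and ends above $L$. On the product of these subarcs with $\{\mu:|\mu|\le L\}$, consider the four functions

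$$\nu(P_j)-\mu\quad(j=1,2,3),\qquad \Omega+K\mu\sum_j|\nu(P_j)-\mu|.$$

By compactness, if the constant $K$ is large, the fourth function is positive on the face $\mu=L$ and negative on the face $\mu=-L$. The Poincaré–Miranda theorem gives a common zero. There the three points are collinear and have the same value of $\nu$.

Since $t_1<t^\circ<t_3$ and $y_1<0<y_3$, the line is not vertical, and $m,\rho>0$. The points are distinct and ordered along the graph, so $t_1<t_2<t_3$. □

### 3.3 The Comparison Inequality

Let $M(\zeta)=(1-\Phi(\zeta))/\phi(\zeta)$. Sampford (1953) proved that $M(\zeta)<4/(3\zeta+\sqrt{\zeta^2+8})$ for $\zeta>-1$. For $\zeta\ge0$ it follows that

$$\eta(\zeta):=-\frac{M'(\zeta)}{M(\zeta)}=\frac1{M(\zeta)}-\zeta>\frac2{\zeta+\sqrt{\zeta^2+8}}\ge\frac1{\zeta+\sqrt2}. \tag{III.3}$$

**Lemma 3.3.1.** *For every admissible $q$ there is a real $\nu$ with $J(q)<\nu I(q)$.*

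*Proof.* Take $\nu$, the points $P_j$ and the line $\ell$ from Lemma 3.2.1. By (II.2), it is enough to show that

$$\int_0^\infty\Lambda(t,q(t))\,dt<\int_0^\infty\Lambda(t,\ell(t))\,dt.$$

*Step 1: the outer ranges.* By Lemma 3.1.1, $q\le\ell$ on $(0,t_1)$ and $(t_2,t_3)$, and $q\ge\ell$ on $(t_1,t_2)$ and $(t_3,\infty)$. This includes the cases where $P_1$ or $P_3$ lies on a vertical half-line.

The polynomial $N(t,\ell(t))$ has degree at most three, cubic coefficient $m^2(m-\nu)$, constant term $-\rho^3$, and positive roots $t_1,t_2,t_3$. Hence these roots are simple and

$$m>\nu.$$

Since $N=\prod_j(y-c_j)$ and $c_j(0+)=0$, the line lies below $c_j$ before $t_j$ and above it afterwards.

Thus $q\le\ell<c_1$ on $(0,t_1)$ and $q\ge\ell>c_3$ on $(t_3,\infty)$. On both ranges $\Lambda(t,q)\le\Lambda(t,\ell)$, strictly for $t<t_-$. On $(t_1,t_3)$, the line lies in $[c_1,c_3]$.

*Step 2: the range $(t_1,t_3)$ when $\nu\ge0$.* Here $y_2\ge0$, so $q(t)$ lies between $\ell(t)$ and $y_2$. It suffices to prove that

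$$\Lambda(t,y_2)<0\quad\text{and}\quad\Lambda(t,y_2)\le\Lambda(t,\ell(t)). \tag{III.4}$$

Indeed, the first inequality places $y_2$ in $[c_1,c_3]$, and the second then gives $\Lambda(t,q)\le\Lambda(t,\ell)$.

For $\nu=0$, (III.4) holds because $y_2=c_2=0$. Let $\nu>0$. From $m>\nu$ and $\nu t_2\ge3y_2$,

$$\ell(t)\le\nu t-2y_2\qquad(t\le t_2). \tag{III.5}$$

Also $\ell(t_1)=c_1(t_1)\ge-\sqrt{3t_1}$. Therefore

$$0<2y_2\le\nu t_1+\sqrt{3t_1}<\nu t_1+\sqrt{\nu^2t_1^2+4t_1},$$

which implies $D(t_1,y_2)>0$. The function $D(t,y_2)=(1+\nu y_2)t-y_2^2$ thus vanishes at some $t_D\in(0,t_1)$ and is positive afterwards. This proves the first part of (III.4).

For the second part, put

$$E(t)=(\ell(t)+y_2)\big(D(t,y_2)+2t\big)-2\nu t^2.$$

This quadratic has leading coefficient $m(3+\nu y_2)-2\nu>0$, and $E(t_2)=-2N(t_2,y_2)=0$. By (III.5),

$$E(t_D)=2t_D\big(\ell(t_D)+y_2-\nu t_D\big)<0.$$

Hence, for $t\ge t_D$, $E(t)$ has the sign of $t-t_2$, which is also the sign of $\ell(t)-y_2$. Now

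$$D(t,y_2)\Big(1+\frac{\ell^2-y_2^2}{2t}\Big)-D(t,\ell)=\frac{(\ell-y_2)E(t)}{2t}\ge0.$$

Using $e^v\ge1+v$ gives $p_t(y_2)D(t,y_2)\ge p_t(\ell)D(t,\ell)$. This completes (III.4), and with it the case $\nu\ge0$.

*Step 3: the range $(t_1,t_2)$ when $\nu=-\kappa<0$.* Normalize $t_2=1$, so that $y_2=-a$. Admissibility gives $\ell(t)\le q(t)\le-at$. Moreover $c_1<\ell<-a<c_2$ on this range, so $\Lambda(t,-a)\le\Lambda(t,\ell)$. It therefore suffices to show that $\Lambda(t,-at)\le\Lambda(t,-a)$ for $0<t<1$.

Put $r=a^2$ and $v=r(1-t^2)/(2t)$. By (III.2), the required inequality is

$$te^v(1-r+2rt)\ge t(1+2r-r^2)-r(1-r).$$

From $e^v\ge1+v+v^2/2$ and $(1+t)^2\ge4t$,

$$te^v\ge t+\frac r2(1-t^2)+\frac{r^2}2(1-t)^2.$$

With this lower bound substituted, the left side exceeds the right side by

$$r(1-r)(1-t)^2\Big(\frac32+\frac r2-rt\Big)\ge0.$$

*Step 4: the range $(t_2,\infty)$ when $\nu=-\kappa<0$.* The curve $q$ may dip below $c_2$ here, so the comparison is made after integration. The heat equation shows that, along any absolutely continuous curve $y(t)$,

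$$\Lambda(t,y)=2\frac d{dt}p_t(y)+(2\dot y+\kappa)\frac yt\,p_t(y). \tag{III.6}$$

Let $\bar t$ be the last time at which $q=c_2$, so that $t_2\le\bar t<t^\circ$. On $[t_2,\bar t]$ one has $q<0$ and, almost everywhere, $\dot q\ge q/t\ge y_2/t_2\ge-\kappa/3$. The last term of (III.6) is then nonpositive, and

$$\int_{t_2}^{\bar t}\Lambda(t,q)\,dt\le2p_{\bar t}(c_2(\bar t))-2p_{t_2}(y_2). \tag{III.7}$$

For $t\in[t_2,\bar t]$, let $\ell_t$ be the line through $(t,c_2(t))$ and $P_3$. Its slope $m(t)$ is positive and increasing, and $\ell_{t_2}=\ell$.

If $\bar t>t_2$, then $q(t_2)>\ell_{\bar t}(t_2)$, and Lemma 3.1.1 applies at the times $t_2,\bar t,t_3$. If $\bar t=t_2$, Step 1 applies. In either case,

$$c_2<q\le\ell_{\bar t}\le\ell<c_3\ \text{ on }(\bar t,t_3),\qquad q\ge\ell_{\bar t}\ge\ell>c_3\ \text{ on }(t_3,\infty).$$

Therefore

$$\int_{\bar t}^\infty\Lambda(s,q(s))\,ds\le\int_{\bar t}^\infty\Lambda(s,\ell_{\bar t}(s))\,ds. \tag{III.8}$$

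Along a line $ms-\rho$, the variable $\zeta=(ms+\rho)/\sqrt s$ satisfies $d\zeta=z\,ds/(2s)$ and $\zeta^2-z^2=4m\rho$. Integrating (III.6) with this substitution gives

$$\int_t^\infty\Lambda(s,\ell_t(s))\,ds=-2p_t(c_2(t))+W(t),\qquad W=2(2m+\kappa)\,\phi(a)\,M(\zeta),$$

where now $m=m(t)$, $a=a(t)$ and $\zeta=2m\sqrt t+a$. In view of (III.7) and (III.8), it remains to prove that $W$ is nonincreasing on $[t_2,\bar t]$.

Normalize the time of differentiation to $t=1$, and put $\gamma=-\dot c_2\in[0,\kappa/3]$. Differentiating $m(t)(t_3-t)=y_3-c_2(t)$ gives

$$\dot m=\frac{m(m+\gamma)}{y_3+a}.$$

Since $\dot a\ge0$,

$$\frac{\dot W}W\le\frac{2\dot m}{2m+\kappa}-\eta(\zeta)(2\dot m+m)=\frac{2\dot m}{2m+\kappa}\Big[1-\eta(\zeta)(2m+\kappa)\Big(1+\frac m{2\dot m}\Big)\Big].$$

Since $2m+\kappa\ge2(m+\gamma)$,

$$(2m+\kappa)\Big(1+\frac m{2\dot m}\Big)\ge2m+\kappa+y_3+a=\zeta+\kappa+y_3.$$

Finally, $\kappa+y_3\ge\sqrt2$. Indeed, if $y_3<\sqrt2$, then $1<t_3<y_3^2<2$, and (III.1) gives

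$$\kappa=y_3\,\frac{3-y_3^2/t_3}{y_3^2-t_3}>1.$$

Inequality (III.3) now yields $\dot W\le0$. □

### 3.4 The Preservation Theorem

**Theorem 3.4.1.** *Let $V=w^2$ be a concave polynomial of degree at most two, positive on $(0,1)$. Then the limit curve (II.1) is unimodal for every unimodal density $f$ and every $b>0$.*

*Proof.* Constant $V$ is covered by Ibragimov's theorem, so let $V$ be nonconstant, and absorb $b$ into $w$. The quantile function is concave on $(0,u_0]$ and convex on $[u_0,1)$ for some $u_0\in[0,1]$. Put

$$Q_\varepsilon(u)=Q(u)+\varepsilon(u-u_0)^3,\qquad g_\varepsilon(x)=\int_\varepsilon^{1-\varepsilon}\phi_{w(u)}\big(x-Q_\varepsilon(u)\big)\,du.$$

Any zero of $V$ in $[0,1]$ is simple, so $1/w$ is integrable. By dominated convergence, $g$ is continuous and $g_\varepsilon\to g$ pointwise. The inequality $g(x_2)\ge\min\{g(x_1),g(x_3)\}$ for $x_1<x_2<x_3$ passes to pointwise limits. It is therefore enough to prove that $g_\varepsilon$ is unimodal.

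The derivative $g_\varepsilon'$ is positive for $x\le Q_\varepsilon(\varepsilon)$ and negative for $x\ge Q_\varepsilon(1-\varepsilon)$. Thus it suffices to show that $g_\varepsilon''(x)<0$ at every critical point $x$ in between. With $z=(Q_\varepsilon(u)-x)/w(u)$,

$$g_\varepsilon'(x)=\int_\varepsilon^{1-\varepsilon} z\phi(z)\frac{du}V,\qquad g_\varepsilon''(x)=\int_\varepsilon^{1-\varepsilon}(z^2-1)\phi(z)\frac{du}{V^{3/2}}.$$

Suppose first that $V$ is affine. By reflection, take it increasing. Put $t=V(u)$ and $q(t)=Q_\varepsilon(u)-x$. This $q$ is admissible, and the two derivatives are positive multiples of $I(q)$ and $J(q)$. Since $I(q)=0$, Lemma 3.3.1 gives $J(q)<0$.

Otherwise $V=c^2s(1-s)$, where $c>0$ and $s\in(0,1)$ is an increasing affine function of $u$. Put

$$t=\frac s{1-s},\qquad q(t)=\frac{1+t}c\,\big(Q_\varepsilon(u)-x\big).$$

This is a perspective transformation, so it preserves strict concavity and strict convexity. Condition 2 of admissibility holds because $q(t)/(1+t)$ is strictly increasing. The same construction applied to the reflected distribution and score gives the admissible curve $q^*(t)=-tq(1/t)$.

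Here $z=q/\sqrt t$. Up to positive constants, $du/V=dt/t$ and $du/V^{3/2}=(1+t)t^{-3/2}dt$. Substituting $1/t$ for $t$ shows that $I(q^*)=-I(q)$ and $J(q^*)=\int(z^2-1)\phi(z)t^{-1/2}dt$. Hence, again up to positive constants,

$$g_\varepsilon'(x)=I(q)=-I(q^*),\qquad g_\varepsilon''(x)=J(q)+J(q^*).$$

At a critical point, Lemma 3.3.1 makes both terms of the last sum negative. □

## CHAPTER IV

## RANK WEIGHTS THAT CREATE MODES

In each construction below the modes lie in $(A,B)$. By Lemma 2.1.1, they therefore appear in $\hat f_n$ for all large $n$, almost surely.

### 4.1 Scores Whose Square Is Not Quadratic

The expansion in the next proof is the usual one for variable bandwidths (Hall 1990).

**Theorem 4.1.1.** *If $V$ is not a polynomial of degree at most two, then for every $k$ and $b$ there is a unimodal density whose limit curve has at least $k$ modes.*

*Proof.* By scaling, $b$ may be chosen freely. After reflection, $V'''<0$ on some $[u_-,u_+]\subset(0,1)$. Choose $x_0<\dots<x_{2k}$ in $(u_-,u_+)$.

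Take a smooth nondecreasing $\chi$ that is constant on each $[x_{2j-1},x_{2j}]$ and rises by a sufficiently large amount on each $[x_{2j-2},x_{2j-1}]$. Then $\chi+V''/2$ has at least $k$ modes, as witnessed by these points. On $[u_-,u_+]$, put

$$Q_b(u)=u-b^2\int_{u_-}^u\chi.$$

This function is concave, and it is increasing for small $b$.

Fix $x\in(u_-,u_+)$. Near $u=x$, the quantity $\sigma=(Q_b(u)-x)/w(u)$ is a smooth coordinate that depends smoothly on $b^2$. Up to an exponentially small error, the contribution of $[u_-,u_+]$ to (II.1) is the integral of $\phi_b(\sigma)R_b(\sigma)$ over a neighborhood of $\sigma=0$, where $R_b=1/(w\,d\sigma/du)$. One has $R_b(0)=1+b^2\chi(x)+O(b^4)$ and

$$R_0(\sigma)=\frac1{1-\sigma w'(u)}=1+\sigma w'(x)+\frac{\sigma^2}2V''(x)+O(\sigma^3).$$

The contribution is therefore $1+b^2\{\chi(x)+V''(x)/2\}+o(b^2)$. Fix $b$ so small that it has at least $k$ modes, witnessed by $x_0,\dots,x_{2k}$.

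Now extend $Q_b$ continuously to $(0,1)$ with slope $L$ on both sides. For large $L$ this is the quantile function of a unimodal density. Since $\phi_s(y)\le1/|y|$, the added contribution at each $x_j$ tends to zero as $L\to\infty$. □

### 4.2 Scores Whose Square Is Quadratic

For quadratic $V$ the preceding expansion is uninformative, and exponentially small terms decide the shape. The next two theorems share one construction.

**Theorem 4.2.1.** *Let $V$ be a strictly convex quadratic that vanishes at $0$ or at $1$. For every $k$ and $b$, there is a unimodal density whose limit curve has at least $k$ modes.*

**Theorem 4.2.2.** *Let $w$ be any nonconstant score. For every $k$ and $b$, there is a density with at most two modes whose limit curve has at least $k$ modes.*

*Proof of both theorems.* Again $b$ may be chosen freely. By Theorem 4.1.1 and reflection, two cases remain.

*Case I.* Here $V=\alpha u+\beta u^2$ with $\alpha\ge0$ and $\beta>0$. Put $Q_0(u)=u$, $y_*=u_*=1$ and $\tau=-1$. Let $\mathcal X$ be a compact subinterval of $(0,\beta/(\alpha+2\beta))$.

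*Case II.* Here $V$ has degree one or two, and $V'>0$ on some $[y_*,u_*]\subset(0,1)$ with $y_*<u_*$. Put $Q_0(u)=\min(u,y_*)+(u-u_*)_+$ and $\tau=1$. Let $\mathcal X$ be a compact interval to the left of $y_*$ and sufficiently close to it.

*Step 1: the construction.* For each $x\in\mathcal X$ there is a $u\in(x,y_*)$ with

$$\frac{u-x}{V(u)}=\frac{y_*-x}{V(u_*)}. \tag{IV.1}$$

Indeed, the left side vanishes at $u=x$ and exceeds the right side just below $y_*$. In Case I this is because its derivative at $u=1$ has the sign of $x(\alpha+2\beta)-\beta<0$. In Case II it is because $V(y_*)<V(u_*)$.

Equation (IV.1) forces $V(u)<V(u_*)$, so $u$ determines $x$. It also keeps $u-x$ bounded away from zero. Shrink $\mathcal X$ so that all these $u$ lie to its right.

Choose $x_0<\dots<x_k$ in $\mathcal X$, with corresponding solutions $u_0,\dots,u_k$. Put

$$E_*(x)=\frac{(y_*-x)^2}{V(u_*)},\qquad E_j(x)=\gamma_j+\frac{(u_j-x)^2}{V(u_j)},$$

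where $\gamma_j$ is chosen so that $E_j(x_j)=E_*(x_j)-\delta$. By (IV.1), $\gamma_j>0$ for small $\delta>0$, and

$$E_j(x)-E_*(x)=\Big(\frac1{V(u_j)}-\frac1{V(u_*)}\Big)(x-x_j)^2-\delta.$$

Fix $\delta$ so small that $\min_jE_j>E_*$ at the midpoints between consecutive $x_j$. At the $x_j$ themselves, $\min_jE_j<E_*$. Define

$$Q(u)=Q_0(u)+\tau\sum_j\epsilon_j(u-u_j)_+,\qquad\epsilon_j=e^{-\gamma_j/(2b^2)}.$$

For small $b$, this is the quantile function of a step density. In Case I the density increases on its support, so it is unimodal. In Case II it steps down, has one tall step, and then drops, so it has at most two modes.

*Step 2: localization.* Fix $x\in\mathcal X$, and put $\sigma=(Q-x)/w$ and $\sigma_0=(Q_0-x)/w$. Then

$$b^3g'(x)=\int_0^1\sigma\,\phi(\sigma/b)\,\frac{du}V. \tag{IV.2}$$

In Case I, $V^{3/2}\sigma_0'=\alpha(u+x)/2+\beta ux>0$, and $\sigma_0$ rises from $-\infty$ to $\sqrt{E_*(x)}$. Fix $S>\sqrt{E_*(x)}$, and let $\mathcal U$ be the interval on which $\sigma\ge-S$.

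In Case II, $w$ is bounded and $\mathcal X$ is close to $y_*$. Hence $|\sigma_0|\le2\sigma_0(y_*)$ only in a small neighborhood of $[y_*,u_*]$. In that neighborhood $\sigma_0'<0$ on $(y_*,u_*)$, and $\sigma_0'$ is positive and bounded away from zero elsewhere. Fix $S<\sigma_0(y_*)$ larger than $\sqrt{E_*(x)}$ and all the $\sigma_0(u_j)$. Let $\mathcal U$ be the interval to the left of $y_*$ on which $\sigma$ rises from $-S$ to $S$. To the right of $\mathcal U$, the minimum of $\sigma_0$ is $\sigma_0(u_*)=\sqrt{E_*(x)}$.

In both cases, for small $b$, the interval $\mathcal U$ contains every $u_j$, and $\sigma$ is increasing on it.

Write $\langle E\rangle$ for a positive quantity of the form $\exp\{-(E+o(1))/(2b^2)\}$ as $b\to0$. Outside $\mathcal U$, the distance $|Q-x|$ is bounded below, and $1/V=\sigma^2/(Q-x)^2$. The part of (IV.2) to the left of $\mathcal U$ is therefore at most $\langle S^2\rangle$ in absolute value, which is negligible beside $\langle E_*(x)\rangle$. In Case II, the part to the right of $\mathcal U$ is $\langle E_*(x)\rangle$, by Laplace's principle.

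*Step 3: the integral over $\mathcal U$.* On a linear piece of $Q$ with slope $m$,

$$(V\sigma')^2=C+\frac{\Delta\sigma^2}4,$$

where

$$\Delta=V'^2-2VV'',\qquad C=m^2V-m(Q-x)V'+\tfrac12(Q-x)^2V''.$$

Differentiation shows that $\Delta$ and $C$ are constant on the piece. As $b\to0$, each $C$ tends to $V(x)$.

For $|r|\le S$, the quantity $C+\Delta r^2/4$ stays between positive constants. In Case I this is because $\Delta=\alpha^2\ge0$. In Case II it is because its limit is a value of $(V\sigma_0')^2$ on $\mathcal U$. Define

$$H(\sigma,C)=\int_{|\sigma|}^S\frac{r\,\phi(r/b)}{\sqrt{C+\Delta r^2/4}}\,dr.$$

Each linear piece contributes to (IV.2) the value of $H$ at its start minus the value at its end.

At $u_j$, the quantity $V\sigma'$ jumps by $\tau\epsilon_jw(u_j)$. Hence $C$ jumps by $\tau\epsilon_j$ times a factor lying between positive constants. Since $H$ decreases in $C$, the two terms at $u_j$ combine to $-\tau\langle E_j(x)\rangle$.

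The left end of $\mathcal U$ contributes zero. The right end contributes $-\langle E_*(x)\rangle$ in Case I and zero in Case II. Altogether, in both cases,

$$b^3g'(x)=\tau\Big(\langle E_*(x)\rangle-\sum_j\langle E_j(x)\rangle\Big).$$

For small $b$, the derivative therefore has sign $-\tau$ at each $x_j$ and sign $\tau$ at each midpoint. This gives at least $k$ modes. □

### 4.3 Classification and the Role of the Kernel

**Corollary 4.3.1.** *Let the kernel be Gaussian and let $w$ be a score.*

1. *If $\sup w/\inf w=\infty$, then $w$ preserves unimodality if and only if $w(u)$ or $w(1-u)$ is proportional to $\sqrt{u(1-\theta u)}$ for some $\theta\in[0,1]$.*
2. *The score $u^\lambda$, with $\lambda$ real, preserves unimodality if and only if $\lambda\in\{0,1/2\}$.*
3. *The limit curve never has more modes than $f$ if and only if $w$ is constant.*

*In parts 1 and 2, each excluded score produces arbitrarily many modes from unimodal densities.*

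*Proof.* In part 1, Theorem 4.1.1 forces $V$ to be a polynomial of degree at most two. It is then bounded, so it must vanish at $0$ or $1$. Theorem 4.2.1 rules out strict convexity. The polynomials that remain are those listed, and Theorem 3.4.1 covers them.

Part 2 follows from part 1 and Ibragimov's theorem. Part 3 follows from Theorem 4.2.2 and the classical variation diminishing property. □

Ibragimov's theorem covers every log-concave kernel, but Theorem 3.4.1 does not extend that far. Take the uniform kernel on $[-1,1]$, with $w(u)=\sqrt u$ and $b^2=10$. Let $f$ equal $1/20$ on $(-3,0)$, $2/5$ on $(0,3/2)$, and $1/10$ on $(3/2,4)$. This density is unimodal.

In the variable $s=\sqrt{10u}$, the kernels covering a point $x$ near $0$ are those with $s_-\le s\le s_+$, where $2s_-^2+s_-=3+x$ and $s_+^2-s_+=6+x$. Therefore

$$10\,g(x)=s_+-s_-=\frac34+\frac{\sqrt{25+4x}}2-\frac{\sqrt{25+8x}}4.$$

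Here $g'(0)=0$ and $10g''(0)=2/125>0$, so $g$ has a strict local minimum.

## CHAPTER V

## CONCLUSIONS AND FUTURE WORK

### 5.1 Conclusions

With the Gaussian kernel, the square root is the only nonconstant power of the rank that never turns a unimodal density into a multimodal limit curve. It also keeps the mode of a decreasing density exactly at the endpoint. The two-sided bandwidths proportional to $\sqrt{i(n+1-i)}$ preserve unimodality as well.

For these weights, a dip in the limit curve at any bandwidth proves that $f$ is not unimodal, which is what a scale space test of unimodality requires. However, no number of dips proves that $f$ has a third mode.

These statements concern the limit at fixed $b$, and not the bumps caused by sampling noise. The false modes constructed in Sections 4.1 and 4.2 persist, but they are shallow. Their depth is of order $b^2$ in the first construction and exponentially small in the second.

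### 5.2 Future Work

One family of scores is left undecided for unimodality: those for which $w^2$ is a strictly convex quadratic, positive on all of $[0,1]$. It also remains to determine which kernels other than the Gaussian preserve unimodality under square root weights. The example in Section 4.3 shows that log-concavity is not sufficient.
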